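# Echo State Property by Sparse Correction of an Input: Entraining Large Gaussian Reservoirs with Two or More Inputs at Any Spectral Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network driven by an ergodic source has the echo state property with probability zero or one. The statistics of the source are commonly thought to decide between the two cases, so that entraining a strongly coupled network should take input of substantial power. We show that this fails when the source may be adapted to the network. Our results hold for tanh networks that satisfy a genericity condition and a sign condition on certain minors. Large Gaussian reservoirs with at least two input channels satisfy both with probability tending to one, for all spectral radii and input scalings at once. For such a network there is an amplitude $R$ such that every input sequence acquires the echo state property after an arbitrarily small fraction of its values is overwritten by values of norm at most $R$. On any compact input range containing the ball of radius $R$, the property therefore holds for an open and dense set of ergodic sources. For every $q$ there is also an entraining ergodic source in which any $q$ consecutive values are exactly independent Gaussians. The corrections depend on the weights and on the upcoming input, and we do not estimate $R$. The main tool is a controllability theorem for the Jacobian of the network.

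**Keywords.** Echo state property, Reservoir computing, Driven dynamical systems, Lyapunov exponents, Controllability, Suppression of chaos.

## 1 Introduction

This article asks which inputs entrain a given recurrent neural network. We give an answer for a class of networks that contains most large Gaussian reservoirs with several inputs. We also introduce a method, drawn from geometric control and smooth ergodic theory, which may have other uses in the study of driven networks.

Reservoir computing relies on the *echo state property* (ESP): the state of the network should be determined by the history of its input (Jaeger, 2001). The early criteria require this for all inputs in a given range, and they constrain only the weight matrix (Buehner & Young, 2006; Yildiz et al., 2012). Manjunath and Jaeger (2013) attached the ESP to a single input sequence and proved that an ergodic source yields it with probability zero or one. Their aim was to decide between the two cases from the statistics of the source. They proposed a sufficient condition based on the frequency of large inputs, and they noted that higher order statistics should also matter.

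The accepted picture of the zero side of this law comes from mean field theory (Molgedey et al., 1992; Rajan et al., 2010; Massar & Massar, 2013; Wainrib & Galtier, 2016; see Clark, 2026, for the full Lyapunov spectrum). One computes a Lyapunov exponent from the spectral radius and the statistics of the input, and one expects the ESP to fail when it is positive. This suggests an open region of sources, the weak ones, that cannot entrain the network.

Our *results* show that there is no such region once rare inputs of a fixed large amplitude are admitted. We call a tanh network *steerable* if it satisfies the two conditions of Definition 2.2. Gaussian reservoirs with at least two input channels are steerable with probability tending to one as their size grows, at every spectral radius (Theorem 6.1). Every steerable network has an amplitude $R$ for which the following statements hold.

1. Every input sequence can be overwritten on an arbitrarily small fraction of the time steps, by values of norm at most $R$, so that the network has the ESP and forgets its initial state exponentially fast (Theorem 4.1, Corollary 4.1). In particular, inputs of arbitrarily small mean power entrain the network.
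2. On a compact input range containing the ball of radius $R$, the ESP holds for an open and dense set of ergodic sources. Any finite list of bounded statistics, with values in the relative interior of the attainable set, is matched exactly by such a source (Theorem 5.1).
3. If the weight matrix has an eigenvalue outside the unit circle and none on it, then there are two bounded sources on opposite sides of the 0–1 law whose moments agree up to any prescribed order and lag (Corollary 5.1).
4. For every $q$, some entraining ergodic source agrees exactly in law with Gaussian white noise on every window of length $q$. White noise also becomes entraining after a suitable uniformly small perturbation (Theorem 5.2).

Saturation alone does not explain these statements. An input value of norm at most $R$ contracts by at most a fixed factor, and such factors cannot offset exponential expansion if they are rare enough. The corrections work by rotating directions that have just been expanded into directions that are about to be contracted.

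The *methods* have several ancestors. Collapsing a Lyapunov spectrum by rotations is the idea behind the theorems of Mañé and Bochi (Bochi, 2002) and of Bochi and Viana (2005). It also underlies the stabilization of linear systems by noise (Arnold et al., 1983). Our periodic orbit with scalar derivative is an analogue of the homotheties of Bonatti et al. (2003), and it is related to the semigroup theorems of San Martin (1993). Our volume bound is an elementary relative of an inequality of Baxendale (1989), and our rank argument follows Jakubczyk and Sontag (1990). In the results on Lyapunov spectra, the map or its derivative is perturbed directly. Here the network is fixed, as few as two input channels are available, and the conclusion concerns all initial states.

Earlier controllability results for recurrent networks concern the state (Albertini & Dai Pra, 1995; Sontag & Sussmann, 1997; Tamekue et al., 2024). We have to control the state together with its full Jacobian. Unlike the feedback method of Ott et al. (1990), our corrections never observe the state. They do use the weights and a finite stretch of the upcoming input.

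Section 2 fixes notation and defines steerability. Section 3 proves the controllability theorem, and Section 4 uses it to correct an input. Section 5 treats ergodic sources, and Section 6 treats Gaussian reservoirs. The more technical proofs are in Appendix A.

## 2 The echo state property and input words

We consider a network of $N\ge2$ neurons with $K$ input channels,

$$x_{n+1}=g(u_n,x_n)=\tanh(Wx_n+W^{in}u_n),\qquad u_n\in\mathbb R^K, \tag{1}$$

on the state space $X=[-1,1]^N$. We write $g_u=g(u,\cdot)$ and regard it as a map on $\mathbb R^N$ when differentiating. Norms are Euclidean norms or the induced operator norms. The closed ball of radius $R$ around $0$ in $\mathbb R^K$ is denoted by $U_R$.

**Definition 2.1.** (Manjunath & Jaeger, 2013.) The network has the *ESP with respect to* $\{u_n\}_{n\in\mathbb Z}$ if (1) has exactly one entire solution $\{x_n\}_{n\in\mathbb Z}\subset X$.

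At least one entire solution always exists, by compactness.

A *letter* is a point of $\mathbb R^K$, and a *word* is a finite sequence $\mathbf a=(a_1,\dots,a_n)$ of letters. Words are read from left to right, so $g_{\mathbf a}=g_{a_n}\circ\cdots\circ g_{a_1}$. The quantity

$$\operatorname{Lip}(\mathbf a)=\max_{x\in X}\|Dg_{\mathbf a}(x)\|$$

is submultiplicative under concatenation. Put $\beta=\log\max(\|W\|,e)$. Since $|\tanh'|\le1$ and $|\tanh''|\le1$, the chain rule gives, for every word of length $n$,

$$\|Dg_{\mathbf a}\|\le e^{\beta n},\qquad \|D^2g_{\mathbf a}\|\le ne^{2\beta n}\le e^{3\beta n}. \tag{2}$$

A *source* is a stationary process $\{\xi_n\}$ of letters. We associate with its law the exponent

$$\Lambda=\lim_{n\to\infty}\frac1nE\log\operatorname{Lip}(\xi_1,\dots,\xi_n)=\inf_n\frac1nE\log\operatorname{Lip}(\xi_1,\dots,\xi_n)\in[-\infty,\beta].$$

**Proposition 2.1.** (cf. Elton, 1990.) *An ergodic source with $\Lambda<0$ gives the ESP almost surely. The condition $\Lambda<0$ is open in the weak topology on stationary laws.*

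**Proof.** By the subadditive ergodic theorem, $\operatorname{Lip}(\xi_{t-n},\dots,\xi_{t-1})\to0$ almost surely for every $t$. Hence any two entire solutions agree at time $t$. The function $\log\operatorname{Lip}$ is upper semicontinuous and bounded above on words of fixed length. So $\Lambda$ is an infimum of upper semicontinuous functions of the law. ■

We will make much use of large inputs. Call $\theta\in\mathbb R^K$ *separating* if the numbers $|(W^{in}\theta)_i|$ are nonzero and distinct. Let $I_k(\theta)$ be the set of the $k$ neurons for which they are smallest. A *pulse* is a letter $r\theta$ with $r$ large. Its Jacobian is

$$Dg_{r\theta}(x)=D_rW,\qquad D_r=D_r(x)=\operatorname{diag}(d_1,\dots,d_N),\qquad d_i=\operatorname{sech}^2\big((Wx+rW^{in}\theta)_i\big).$$

As $r\to\infty$, uniformly in $x\in X$,

$$g_{r\theta}(x)\to\operatorname{sign}(W^{in}\theta),\qquad d_i\to0,\qquad d_j/d_i\to0\ \text{ if }\ |(W^{in}\theta)_j|>|(W^{in}\theta)_i|. \tag{3}$$

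Write $A_{I,J}$ for the minor of a matrix $A$ with rows $I$ and columns $J$. Let $[k]=\{1,\dots,k\}$ and $\Delta_k(A)=A_{[k],[k]}$. The Cauchy–Binet formula and (3) give, for bounded $A,B$ and $I=I_k(\theta)$,

$$\Delta_k(AD_rB)=\Big(\prod_{i\in I}d_i\Big)\big(A_{[k],I}\,B_{I,[k]}+o(1)\big). \tag{4}$$

**Definition 2.2.** The network is *steerable* if the following two conditions hold.

**(H1)** All square minors of $W$ are nonzero. There is a separating $\theta$ such that, with $w=W^{in}\theta$, the numbers $w_i\,(W^{-1}w)_i$ are nonzero and distinct.

**(H2)** Number the neurons so that $|w_1|<\dots<|w_N|$. Put $s=\operatorname{sign}(w)$ and $T(\mathbf a)=W\,Dg_{\mathbf a}(s)$. For each $1\le k<N$ there are two words of equal length for which the minors $\Delta_k(T(\cdot))$ have strictly opposite signs.

Condition (H1) holds for Lebesgue almost all weights. Condition (H2) excludes sign-structured networks, such as those with only positive weights. It can be confirmed for a given network by exhibiting finitely many words. In Sections 3 to 5 the network is steerable, and $\theta$, $w$ and $s$ are as in Definition 2.2.

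## 3 Steering the Jacobian

**Definition 3.1.** A word $\mathbf a$ is *regular at* $x$ if the map $\mathbf a'\mapsto(g_{\mathbf a'}(x),Dg_{\mathbf a'}(x))\in\mathbb R^N\times GL_N$, defined on words of the same length, is a submersion at $\mathbf a$.

We will use two facts about regular words.

**(R1)** If a subword of $\mathbf a$ is regular at the state in which it is read, then $\mathbf a$ is regular. Varying that subword alone already gives a submersion, because $(x,G)\mapsto(g_u(x),Dg_u(x)G)$ is a local diffeomorphism for each $u$.

**(R2)** Let $\mathbf a$ be regular at $x$, and let $(x',y',G')$ be close to $(x,g_{\mathbf a}(x),Dg_{\mathbf a}(x))$. By the implicit function theorem there is a word $\mathbf a'$ close to $\mathbf a$ with $g_{\mathbf a'}(x')=y'$ and $Dg_{\mathbf a'}(x')=G'$. It is regular at $x'$ and depends smoothly on $(x',y',G')$.

**Lemma 3.1.** *For every $x\in X$ there is a word that is regular at $x$.*

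The proof is in Appendix A. It uses (H1) and the identity $\tanh'=1-\tanh^2$.

Regularity gives only local control. The next two lemmas obtain global control from (H2). A matrix is *monomial* if it is the product of a permutation matrix and an invertible diagonal matrix.

**Lemma 3.2.** *For each $1\le k<N$ there is a word $\mathbf a_k$, regular at $s$, with $T(\mathbf a_k)=A_kP_kB_k$. Here $A_k$ is lower and $B_k$ is upper triangular, both with unit diagonal, and $P_k$ is monomial with permutation $(k\ \ k{+}1)$.*

**Proof.** Let $\mathbf v$ be regular at $s$. After a small change we may assume $\Delta_k(T(\mathbf v))\ne0$. For any word $\mathbf a$,

$$T\big(\mathbf v\,(r\theta)\,\mathbf a\big)=W\,Dg_{\mathbf a}(s_r)\,D_r\,T(\mathbf v),$$

where $s_r$ is the state after the pulse. We have $s_r\to s$ as $r\to\infty$. By (4), for large $r$ the two words of (H2) give opposite signs of $\Delta_k$. Moving $\mathbf a$ along the segment between them, we reach a zero. The whole word is regular by (R1). Hence the set

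$$\mathcal T=\{T(\mathbf a):\mathbf a\text{ is regular at }s\},$$

which is open by (R2), meets $\{\Delta_k=0\}$.

Parametrize $\{\Delta_k=0\}$ by writing the leading $k\times k$ block as the product of a $k\times(k-1)$ and a $(k-1)\times k$ matrix, with the other entries free. For $j\ne k$, the minor $\Delta_j$ is a polynomial in these parameters. It is not identically zero, as the permutation matrix of $(k\ \ k{+}1)$ shows. So $\mathcal T$ contains a matrix with $\Delta_k=0$ and $\Delta_j\ne0$ for all $j\ne k$.

Apply Gaussian elimination to this matrix, with one $2\times2$ pivot in positions $k,k+1$. This pivot is invertible and has the form

$$\begin{pmatrix}0&b\\ c&d\end{pmatrix}=\begin{pmatrix}0&b\\ c&0\end{pmatrix}\begin{pmatrix}1&d/c\\0&1\end{pmatrix}.$$

This gives the factorization. ■

**Lemma 3.3.** *Let $x^*=g_{\mathbf a_1}(s)$. There are a word $\mathbf b$, regular at $x^*$, and a number $0<c<1$ such that $g_{\mathbf b}(x^*)=x^*$ and $Dg_{\mathbf b}(x^*)=c\,\mathrm{Id}$.*

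**Proof.** Read the indices $k=1,\dots,N-1$ cyclically. For large $r$ put

$$y_k=g_{\mathbf a_k}(s),\qquad x_{k+1}=g_{r\theta}(y_k),\qquad E_k=D_r(y_k),$$

$$\tilde A_k=E_kA_kE_k^{-1},\qquad \tilde B_{k+1}=E_k^{-1}B_{k+1}E_k .$$

By (3), $x_k\to s$, $\tilde A_k\to\mathrm{Id}$ and $\tilde B_k\to\mathrm{Id}$ as $r\to\infty$. Therefore

$$T_k'=A_k\tilde B_{k+1}^{-1}P_kB_k\tilde A_{k-1}^{-1}\longrightarrow T(\mathbf a_k).$$

For large $r$, (R2) gives words $\mathbf a_k'$, regular at $x_k$, with $g_{\mathbf a'_k}(x_k)=y_k$ and $W\,Dg_{\mathbf a'_k}(x_k)=T_k'$.

The word $\mathbf a_k'(r\theta)$ takes $x_k$ to $x_{k+1}$. With $C_k=B_k\tilde A_{k-1}^{-1}$, its Jacobian is

$$E_kT_k'=\tilde A_kB_{k+1}^{-1}E_kP_kB_k\tilde A_{k-1}^{-1}=C_{k+1}^{-1}\,E_kP_k\,C_k .$$

These words form a closed orbit, along which the factors $C_k$ cancel. The Jacobian of the orbit is thus conjugate to the monomial matrix $E_{N-1}P_{N-1}\cdots E_1P_1$, whose permutation is an $N$-cycle. The $N$-th power of such a matrix is scalar. Its $2N$-th power is therefore $c\,\mathrm{Id}$ with $c>0$. For large $r$ we have $c<1$, since $\det E_k\to0$.

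Let $\mathbf b$ traverse the orbit $2N$ times, starting from $y_1=x^*$. The change of starting point conjugates the Jacobian, so it remains $c\,\mathrm{Id}$. Regularity follows from (R1). ■

We can now prove that small changes of one fixed word realize every rotation.

**Theorem 3.1.** *Let the network be steerable and let $\eta>0$. There are a word $\mathbf p$ and a closed ball $\mathcal B\subset X$ of positive radius such that the following holds for all large $M$. For every $x\in X$, $y\in\mathcal B$ and $Q\in SO(N)$ there is a word $\mathbf a$ with*

$$g_{\mathbf a}(x)=y,\qquad Dg_{\mathbf a}(x)=c^MQ . \tag{5}$$

*It has the length of the template $\mathbf p\,\mathbf b^M$, and each of its letters is at distance less than $\eta$ from the corresponding letter of the template. It contains $M$ disjoint subwords that are regular at the states in which they are read.*

**Proof.** Let $\mathbf p$ consist of one or two pulses $r\theta$ followed by $\mathbf a_1$, so that its length is even. For large $r$ the pulses take all of $X$ close to $s$. By (R2) we can change $\mathbf a_1$ by less than $\eta$, continuously in $x$, so that the whole word takes $x$ exactly to $x^*$. Its Jacobian $H(x)$ is continuous in $x$. It has positive determinant, because the length is even.

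Apply (R2) to $\mathbf b$. This gives a ball $\mathcal B$ around $x^*$, contained in $X$, and an open neighborhood $\mathcal O$ of the identity. For all $y\in\mathcal B$ and $G\in\mathcal O$, some regular word within $\eta$ of $\mathbf b$ takes $x^*$ to $y$ with Jacobian $cG$.

The group $GL_N^+$ is connected, so the increasing open sets $\mathcal O^M$ cover it. For large $M$ they contain the compact set $\{QH(x)^{-1}:Q\in SO(N),\ x\in X\}$. Write $QH(x)^{-1}=G_M\cdots G_1$ with $G_j\in\mathcal O$. Use $M$ modified copies of $\mathbf b$ with Jacobians $cG_1,\dots,cG_M$. Let the first $M-1$ copies return to $x^*$ and the last one go to $y$. ■

We call a word as in (5) a *gate* for $(x,y,Q)$. Condition (H2) is necessary for gates to exist. Indeed, a gate from $s$ has $T=c^MWQ$, and changing the signs of the first and last columns of $Q$ changes the sign of $\Delta_k(WQ)$.

## 4 A sparse correction for the ESP

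Put $\omega=(2^N/\operatorname{vol}\mathcal B)^{1/N}\ge1$. Take $M$ so large that $c^M\omega\le1/2$, and let $L$ be the length of the gates.

**Lemma 4.1.** *Let $G_1,\dots,G_m\in GL_N$ satisfy $|\det G_j|\le1$ and $\|G_j\|\le e^h$, where $h\ge0$. Then there are $Q_1,\dots,Q_m\in SO(N)$ with $\|G_mQ_m\cdots G_1Q_1\|\le e^{Nh}$.*

**Proof.** The logarithms of the singular values of $G_j$ form a vector with entries at most $h$ and sum at most $0$. Increase some entries, keeping them at most $h$, to get a vector $\sigma_j$ with sum $0$. Its oscillation, that is, its largest entry minus its smallest, is at most $Nh$.

Take singular value decompositions $G_j=O_j\Sigma_jO_j'$ and put $O_0=\mathrm{Id}$. Let $Q_j=(O_j')^{-1}\Pi_jO_{j-1}^{-1}$, where $\Pi_j$ is a signed permutation matrix. The permutation is at our disposal, and a sign can be chosen so that $\det Q_j=1$. The product becomes $O_m\Sigma_m\Pi_m\cdots\Sigma_1\Pi_1$. Its logarithmic singular values are bounded entrywise by a sum of permuted copies of the $\sigma_j$.

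Choose the permutations successively, so that each $\sigma_j$ is ordered oppositely to the preceding partial sum. The oscillation of a sum of two oppositely ordered vectors is at most the larger of their oscillations. The final sum therefore has oscillation at most $Nh$. Its entries add up to $0$, so each is at most $Nh$. ■

**Lemma 4.2.** *Let $x\in X$ and let $\mathbf v_1,\dots,\mathbf v_m$ be arbitrary words of length at most $n$. There are gates $\mathbf e_1,\dots,\mathbf e_m$ such that $\mathbf r=\mathbf e_1\mathbf v_1\cdots\mathbf e_m\mathbf v_m$ satisfies*

$$\|Dg_{\mathbf r}(x)\|\le2^{-m}e^{N\beta n}. \tag{6}$$

*The end state $g_{\mathbf r}(x)$ can be made to depend only on $\mathbf v_m$.*

**Proof.** For every word $\mathbf v$, the map $g_{\mathbf v}$ is injective and takes $\mathcal B$ into $X$. Hence $\int_{\mathcal B}|\det Dg_{\mathbf v}|\le2^N$, and there is $y(\mathbf v)\in\mathcal B$ with $|\det Dg_{\mathbf v}(y(\mathbf v))|\le\omega^N$.

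Apply Lemma 4.1 to $G_j=\omega^{-1}Dg_{\mathbf v_j}(y(\mathbf v_j))$ with $h=\beta n$. Let $\mathbf e_j$ be any gate that takes the current state to $y(\mathbf v_j)$ with rotation $Q_j$. Then

$$Dg_{\mathbf r}(x)=(c^M\omega)^m\,G_mQ_m\cdots G_1Q_1,$$

and (6) follows. ■

We call $\mathbf r$ a *round tuned at* $x$, and we call the $\mathbf v_j$ its *free words*. All choices above can be made Borel measurable in the data. For $y(\mathbf v)$ and the $Q_j$ this is a standard measurable selection. For the gates it follows from (R2) and compactness.

By (3) there is $r_0$ such that every letter within distance $1$ of $r\theta$, for any $r\ge r_0$, has $\operatorname{Lip}\le1/2$. We call these *reset letters*. Take $\eta=1$ in Theorem 3.1. Fix $R$ so large that $U_R$ contains the unit balls around $r_0\theta$ and around the letters of $\mathbf p$ and $\mathbf b$. Note that $R$ does not depend on $M$.

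**Theorem 4.1.** *Let the network be steerable. For every $\varepsilon>0$ there are a length $\ell$ and a set $S\subset\{1,\dots,\ell\}$ with $|S|\le\varepsilon\ell$ such that the following holds. In every word of length $\ell$, the letters at the positions in $S$ can be replaced by letters from $U_R$ so that the resulting word has $\operatorname{Lip}\le1/2$.*

**Proof.** Choose $n\ge2L/\varepsilon$, and then $m$ with $2^{-m}e^{N\beta n}\le1/4$. A round whose free words have length $n$ has length $t=m(L+n)$. Put $\varrho=e^{-3\beta t}/4$. By (2) and (6), a round tuned at $x$ has Jacobian of norm at most $1/2$ on the ball of radius $\varrho$ around $x$. It therefore maps this ball into the ball of radius $\varrho$ around its end state.

Choose $h\ge1$ with $2^{-h}\operatorname{diam}X\le\varrho$, and let $\ell=h+pt$. Overwrite the first $h$ letters by the reset letter $r_0\theta$. They take all of $X$ to within $\varrho$ of the image $x$ of the origin.

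Divide the remaining letters into $p$ rounds. In each round keep the letters in the free positions and overwrite the others by gates. Tune the first round at $x$ and each later round at the end state of the preceding one. The resulting word has $\operatorname{Lip}\le2^{-h-p}$. The overwritten fraction is $(h+pmL)/(h+pt)$, which is at most $\varepsilon$ for large $p$. ■

The numbers $n$ and $h$ in this proof may be taken as large as we like.

**Corollary 4.1.** *Let the network be steerable, and let $\{u_n\}_{n\in\mathbb Z}$ be any input sequence.*

*(i) For every $\varepsilon>0$, the sequence can be overwritten by letters from $U_R$, on a periodic set of times of density at most $\varepsilon$, so that the network has the ESP. Every subword of length $n$ of the new sequence has $\operatorname{Lip}\le Ce^{-\delta n}$, where $C,\delta>0$ depend only on the network and on $\varepsilon$.*

*(ii) The ESP can also be obtained by overwriting with letters from $U_R$ on a set of times of density zero.*

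**Proof.** For (i), apply Theorem 4.1 to consecutive blocks of length $\ell$. A subword of length $n$ consists of at least $n/\ell-2$ complete blocks and at most $2\ell$ further letters.

For (ii), let $\ell_j$ be the length that belongs to $\varepsilon=1/j$. Going from time $0$ into the past, use blocks of length $\ell_j$ until the total length exceeds $j\ell_{j+1}$, and then pass to $j+1$. The overwritten set has density zero. Every time is preceded by infinitely many blocks with $\operatorname{Lip}\le1/2$, so the entire solution is unique. ■

## 5 The ESP and the statistics of a source

Let $U\subset\mathbb R^K$ be compact and let $\varphi:U^q\to\mathbb R^d$ be bounded and Borel measurable. We call $E\,\varphi(\xi_1,\dots,\xi_q)$ a *finite list of statistics* of the source. Its values over all $U$-valued sources form a convex set $\mathcal P_\varphi$.

**Theorem 5.1.** *Let the network be steerable, and let $U\supset U_R$ be compact.*

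*(i) For every ergodic source $\xi$ and every $\varepsilon>0$ there is a source $\xi'$, jointly stationary and ergodic with $\xi$, such that $P(\xi_0'\ne\xi_0)\le\varepsilon$ and $\xi_0'\in U_R$ whenever $\xi_0'\ne\xi_0$. It has $\Lambda<0$ and gives the ESP for every realization.*

*(ii) The ergodic laws on $U^{\mathbb Z}$ that give the ESP almost surely contain a weakly open and dense subset of all ergodic laws on $U^{\mathbb Z}$.*

*(iii) Every point in the relative interior of $\mathcal P_\varphi$ is attained by a $U$-valued ergodic source that has $\Lambda<0$ and gives the ESP for every realization.*

**Proof.** (i) Choose a phase uniformly modulo $\ell$, independently of $\xi$, and correct the resulting blocks by Theorem 4.1. Then pass to an ergodic component of the pair consisting of $\xi$ and the phase. In almost every component, $\xi$ keeps its law and the phase is uniform. The corrected source has $\Lambda\le-(\log2)/\ell$.

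(ii) This follows from (i) and Proposition 2.1.

(iii) Let $z$ be in the relative interior. Choose a simplex of full relative dimension, with vertices $z_j\in\mathcal P_\varphi$, that contains $z$ in its relative interior. Let $\mu_j$ be a stationary law that attains $z_j$. Apply Theorem 4.1 with $h\ge q$, and let $\pi_j$ be the law of a corrected block when the original block is drawn from $\mu_j$.

Given a law on corrected blocks, concatenate independent blocks with a uniform phase. This is an ergodic source in which every block has $\operatorname{Lip}\le1/2$. A window of length $q$ that runs over the end of a block sees only the fixed letter $r_0\theta$ in the next block. So the statistics of this source depend linearly on the block law.

Let $z_j'\in\mathcal P_\varphi$ be their value for $\pi_j$. At most a fraction $q\varepsilon$ of the windows contains an overwritten letter, so $\|z_j'-z_j\|\le2q\varepsilon\sup\|\varphi\|$. For small $\varepsilon$ the point $z$ is still a convex combination $\sum_jt_jz_j'$. The block law $\sum_jt_j\pi_j$ then attains $z$. ■

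**Corollary 5.1.** *Let the network be steerable. Suppose that $W$ has an eigenvalue outside the unit circle and none on it. For small $\sigma>0$, the i.i.d. source that is uniform on $U_\sigma$ fails to give the ESP for every realization. Yet for every $q$ there is a $U_R$-valued ergodic source that gives the ESP for every realization and has the same joint moments, up to degree $q$, in any $q$ consecutive values.*

**Proof.** Let $\Pi$ be the spectral projection of $W$ onto its unstable subspace. On bounded left-infinite sequences consider the map

$$(x_t)_{t\le0}\longmapsto\big((x_{t+1}-g(u_t,x_t))_{t<0},\ \Pi x_0\big).$$

At $u=0$ and $x=0$ its derivative is an isomorphism, because $W$ has no eigenvalue on the unit circle. By the implicit function theorem, every uniformly small input admits a solution for each small value of $\Pi x_0$. These solutions extend to distinct entire solutions.

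Let $\pi$ be the uniform law on $U_\sigma$, and let $\varphi$ list the monomials in question. By Theorem 5.1 (iii), it suffices to show that the statistics of $\pi^{\mathbb Z}$ lie in the relative interior of $\mathcal P_\varphi$. Suppose that the expectation of a polynomial $f$ in $q$ consecutive letters is maximal at $\pi^{\mathbb Z}$. We must show that it is the same for all sources.

Expand $f$ in products $H_\alpha$ of orthonormal polynomials of $\pi$, and collect products that are time shifts of one another. Fix a nonconstant $H_\alpha$. Concatenate independent blocks of length $q$ with law $(1+\tau H_\alpha)\pi^q$, using a uniform phase. For this source a nonconstant product $H_{\alpha'}$ has expectation $\tau/q+O(\tau^2)$ if it is a shift of $H_\alpha$, and $O(\tau^2)$ otherwise. Both signs of $\tau$ are allowed. Hence every collected coefficient except the constant one vanishes. ■

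For white noise we can preserve entire marginal distributions, or else keep the correction uniformly small.

**Theorem 5.2.** *Let the network be steerable. Let $\xi$ be an i.i.d. source whose law $\pi$ has a continuous and strictly positive density on $\mathbb R^K$, for example Gaussian white noise of any positive variance.*

*(i) For every $q$ there is an ergodic source with $\Lambda<0$ in which any $q$ consecutive values are independent with law $\pi$.*

*(ii) For every $\eta>0$ there is a source $\xi'$, jointly stationary and ergodic with $\xi$, that gives the ESP almost surely and satisfies $\|\xi_t'-\xi_t\|\le\eta$ for all $t$.*

**Proof of (i).** For a stationary law $\nu$, write $\nu_q$ for the law of $q$ consecutive values.

We first randomize the correction of Theorem 4.1. Take $h,n\ge q$. Draw the reset letters independently and uniformly from the unit ball around $r_0\theta$, and draw the gates from the laws in Lemma A.1. The proof of Theorem 4.1 is unaffected. A window of length $q$ meets at most one gate and at most one run of reset letters. Given the original word, the overwritten letters in the window therefore have a joint density that is bounded independently of $\varepsilon$. They take values in $U_R$, where the density of $\pi$ is bounded below.

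Suppose that $b^{-1}\pi^q\le\nu_q\le b\,\pi^q$ for some $b$. Let $\nu'$ be obtained from $\nu$ by this correction, with a uniform phase. Then $\Lambda(\nu')<0$, and

$$\nu_q'\le\nu_q+Cq\varepsilon b\,\pi^q$$

with $C$ independent of $\varepsilon$. For small $\varepsilon$ this gives $\nu_q'\le\frac32\nu_q$.

The probability measure $2\nu_q-\nu_q'$ then lies between $\frac12\nu_q$ and $2\nu_q$. Its first $q-1$ and last $q-1$ coordinates have the same law. So it is the $q$-marginal of a stationary Markov law, to which the same construction applies.

Starting from $\nu^{(0)}=\pi^{\mathbb Z}$, we obtain laws $\nu^{(j)}$ with

$$\nu^{(j)}_q=\tfrac12(\nu^{(j)})'_q+\tfrac12\nu^{(j+1)}_q .$$

The mixture $\bar\nu=\sum_{j\ge0}2^{-j-1}(\nu^{(j)})'$ therefore has $\bar\nu_q=\pi^q$. The averages that define $\Lambda$ are bounded above by $\beta$, so Fatou's lemma gives $\Lambda(\bar\nu)<0$. For small $\delta>0$ the law $\nu^*=(1-\delta)\bar\nu+\delta\pi^{\mathbb Z}$ has the same two properties.

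It remains to achieve ergodicity. Choose $m\ge q$ with $E_{\nu^*}\log\operatorname{Lip}(u_1,\dots,u_m)<0$. Generate blocks of length $m$ one after another. Draw each block from its conditional law under $\nu^*$, given the preceding $q-1$ letters. This Markov chain of blocks has the invariant law $\nu^*_m$. Its kernel is at least $\delta\pi^m$, so it is ergodic.

With a uniform phase we obtain an ergodic source with $\Lambda<0$. Each window of length $q$ lies within some block extended by its $q-1$ preceding letters. Hence it has law $\pi^q$.

**Proof of (ii).** Take the gates of Theorem 3.1 with tolerance $\eta/2$, and let $L$ be their length. Cut the noise into pieces of length $L$. Call a piece a *slot* if each of its letters is within $\eta/2$ of the template. The runs between slots will be the free words. They are i.i.d., possibly empty, and of finite mean length.

Group the slots, each with the free word that follows it, into rounds of $m$ slots. Choose the phases of the pieces and of the rounds uniformly. The construction is then stationary, and the law of the sequence of rounds is absolutely continuous with respect to that of an i.i.d. sequence. We may therefore argue with i.i.d. rounds.

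Replace the slots by gates as in Lemma 4.2. This changes no letter by more than $\eta$. The end state $z_i$ of round $i$ depends only on its last free word, and we tune round $i+1$ at $z_i$.

Let $t_i$ be the length of round $i$, and let $n_i$ be the length of its longest free word. Put

$$\lambda_i=2^{-m}e^{N\beta n_i},\qquad \varrho_i=\lambda_ie^{-3\beta t_i}.$$

By (2) and (6), round $i$ has Lipschitz constant at most $2\lambda_i$ on the ball of radius $\varrho_i$ around $z_{i-1}$. Since $En_i=o(m)$, we can fix $m$ with $E\log(2\lambda_i)<0$. The law of large numbers then gives

$$\varrho_i^*=\inf_{j\ge i}\ \varrho_j\prod_{i\le l<j}(2\lambda_l)^{-1}>0\quad\text{almost surely}.$$

A point within $\varrho_i^*$ of $z_{i-1}$ stays in these balls in all later rounds.

Choose $h$ with $P(\varrho_1^*\ge2^{-h}\operatorname{diam}X)>0$. With positive probability, the last free word of round $0$ ends in $h$ reset letters; we may take them so large that they cannot belong to a slot. This event is independent of $\varrho_1^*$.

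By ergodicity, both events occur together at infinitely many negative indices $i$. At each of them, all of $X$ is brought within $\varrho_i^*$ of $z_{i-1}$. Since $\prod_{i\le l\le j}2\lambda_l\to0$ as $i\to-\infty$, every entire solution equals $z_j$ at the end of round $j$. This holds for every $j$, so the ESP holds almost surely.

Finally, pass to an ergodic component of $(\xi,\xi')$. In almost every component $\xi$ keeps its law and the ESP still holds almost surely. ■

### 5.1 Some remarks on the edge of chaos

The two sides of the 0–1 law are not symmetric. One statistic can certify the ESP, because $E\log\operatorname{Lip}(\xi_1,\dots,\xi_n)<0$ is sufficient. For a steerable network with input range $U\supset U_R$, no continuous statistic can certify its failure. Indeed, suppose that $\Gamma$ is a weakly continuous function of the ergodic law and that the ESP implies $\Gamma\le0$. By Theorem 5.1 (ii), $\Gamma\le0$ then holds for every ergodic source.

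This does not contradict mean field theory, which fixes the source independently of the weights. In particular, we do not decide on which side white noise itself lies. Theorem 5.2 shows that if it lies on the zero side, then none of its finite windows accounts for this.

Manjunath and Jaeger (2013) argued that claims of chaos in a driven network should rest on a quantity such as the topological entropy of the induced nonautonomous system. For the inputs of Corollary 4.1 (i), all trajectories approach one another uniformly, so this entropy is zero. Any entropy present for the original input is thus removed by an arbitrarily sparse correction.

## 6 Steerability of Gaussian reservoirs

With several input channels, pulses in different directions leave different sets of neurons least saturated. This gives an algebraic test for (H2). Let $\mathcal I_k$ be the family of all sets $I_k(\theta')$ with $\theta'$ separating.

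**Proposition 6.1.** *Assume (H1). Suppose that for every $1\le k<N$ there are $I,I',J,J'\in\mathcal I_k$ with*

$$W_{I,J}\,W_{I,J'}\,W_{I',J}\,W_{I',J'}<0 . \tag{7}$$

*Then the network is steerable. It remains steerable when $W$ and $W^{in}$ are multiplied by arbitrary positive numbers.*

**Proof.** Consider a word of two pulses, the first in a direction that gives $J$ and the second in a direction that gives $I$. Its matrix $T$ has the form $WD''WD'W$. As in (4), for large pulses $\Delta_k(T)$ has the sign of $W_{[k],I}\,W_{I,J}\,W_{J,[k]}$. By (7), the product of the four signs obtained from $\{I,I'\}\times\{J,J'\}$ is negative. So two of these four words give opposite signs. Neither (H1) nor (7) is affected by scaling. ■

**Theorem 6.1.** *Fix $K\ge2$, and let $W$ and $W^{in}$ have independent standard Gaussian entries. With probability tending to one as $N\to\infty$, the network with weights $(\gamma W,\sigma W^{in})$ is steerable for all $\gamma,\sigma>0$.*

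The proof is in Appendix A. The theorem covers a reservoir with one signal and one bias input, provided that the correction may act on both lines.

## 7 Conclusion

For steerable networks, which include most large Gaussian reservoirs with two or more inputs, we have determined which side of the 0–1 law is topologically typical. On a sufficiently large input range, the ESP holds for an open and dense set of ergodic sources at every spectral radius. It is compatible with arbitrarily small input power and with the exact window statistics of white noise.

The results are qualitative. We have not estimated $R$, the length of the gates or the precision they require, and we expect these requirements to grow quickly with $N$. Sections 3 to 5 apply also to steerable networks with a single input channel, but we have not proved that large Gaussian reservoirs with one channel satisfy (H2).

## A Appendix: Proofs and some intermediate results

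**Proof of Lemma 3.1.** It suffices to use letters $t\theta$ with $t\in\mathbb R$. We write $g_t$ for $g_{t\theta}$. Lift maps and vector fields to $\mathbb R^N\times GL_N$ by

$$\hat g(x,G)=(g(x),Dg(x)G),\qquad \hat Z(x,G)=(Z(x),DZ(x)G).$$

Lifting respects composition, flows and Lie brackets.

The map $\Psi_n(t_1,\dots,t_n)=\hat g_{t_n}\circ\cdots\circ\hat g_{t_1}(x,\mathrm{Id})$ is analytic, so it attains its maximal rank on an open dense set. Each $\hat g_t$ is a local diffeomorphism, so this rank is nondecreasing in $n$. It therefore has a constant value $d$ for $n\ge n_0$. We must show that $d=N+N^2$.

Choose $t^*\in\mathbb R^{n_0+3}$ such that $\Psi_{n_0+j}$ has rank $d$ at the corresponding prefix of $t^*$ for $j=0,1,2,3$. By the constant rank theorem, the local images are $d$-dimensional manifolds $\mathcal M_0,\dots,\mathcal M_3$. For $t$ near $t^*_{n_0+j}$, the map $\hat g_t$ is a local diffeomorphism from $\mathcal M_{j-1}$ into $\mathcal M_j$.

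Put $p=W^{-1}w$ and consider the vector fields

$$V=\sum_ip_i\,\partial_i,\qquad Y=\sum_iw_i(1-x_i^2)\,\partial_i .$$

Increasing $t$ amounts to preceding $g_t$ by the flow of $V$. It also amounts to following $g_t$ by the flow of $Y$. Hence $\hat V$ is tangent to $\mathcal M_0,\mathcal M_1,\mathcal M_2$, and $\hat Y$ is tangent to $\mathcal M_1,\mathcal M_2,\mathcal M_3$.

For $j=1,2$, let $\mathfrak g_j$ be the Lie algebra of germs of vector fields whose lifts are tangent to $\mathcal M_j$. Both algebras contain $V$, $Y$ and

$$H=[V,Y]=-2\sum_ip_iw_ix_i\,\partial_i .$$

Bracketing $V$ repeatedly with $H$ gives the fields $\sum_i(-2p_iw_i)^mp_i\,\partial_i$ for $m\ge0$. By (H1) and the Vandermonde determinant, these span all the $\partial_i$. Then $[\partial_i,Y]=-2w_ix_i\partial_i$ shows that both algebras also contain all $x_i\partial_i$.

Let $(\bar x,\bar G)$ be the base point of $\mathcal M_1$. The set

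$$\mathfrak h=\{DZ(\bar x):Z\in\mathfrak g_1,\ Z(\bar x)=0\}$$

is a Lie algebra of matrices, and it contains every diagonal matrix $\Delta$. The same is true of the corresponding algebra for $\mathcal M_2$. Pull back from $\mathcal M_2$ by $g_t$, whose Jacobian is a diagonal matrix times $W$. We find that $\mathfrak h$ also contains every $W^{-1}\Delta W$.

For $\Delta=\operatorname{diag}(1,0,\dots,0)$, this matrix has no zero entry, by (H1). A matrix Lie algebra containing all diagonal matrices is spanned by these and by elementary matrices. Hence $\mathfrak h$ consists of all matrices. The vectors $(Z(\bar x),DZ(\bar x)\bar G)$ with $Z\in\mathfrak g_1$ therefore span the whole tangent space, and $d=N+N^2$. ■

**Lemma A.1.** *Let $M>q$ in Theorem 3.1. There are probability laws on the gates for $(x,y,Q)$, depending measurably on $(x,y,Q)$, under which any set of at most $q$ letters has a joint density bounded by a constant independent of $(x,y,Q)$.*

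**Proof.** Fix $(x,y,Q)$ and a gate $\mathbf a$ from Theorem 3.1. Any set $S$ of at most $q$ positions misses one of its $M$ regular subwords. Hence

$$\mathbf a'\mapsto\big(\mathbf a'_S,\ g_{\mathbf a'}(x),\ Dg_{\mathbf a'}(x)\big)$$

is a submersion at $\mathbf a$.

For $(x',y',Q')$ near $(x,y,Q)$, parametrize the solutions of (5) near $\mathbf a$ smoothly by a point $\zeta$ of a small ball. If the neighborhoods are small enough, these solutions are gates, and each of the finitely many maps $\zeta\mapsto\mathbf a'_S$ is a submersion with uniform bounds. The uniform law for $\zeta$ then gives bounded densities. Finitely many such neighborhoods cover the compact set $X\times\mathcal B\times SO(N)$. ■

**Proof of Theorem 6.1.** Condition (H1) holds almost surely. We verify (7), using only directions in the plane of the first two channels. Put $l=\min(k,N-k)$. Let $J$ and $J'$ be the sets $I_k$ for the two coordinate directions, and put $r=|J\setminus J'|$. These sets are independent and uniformly distributed.

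*The input weights.* Fix an even number $M_0$. With probability tending to one, the following three statements hold.

(a) For every $k$ we have $r\ge l/4$.

(b) Whenever $N-k<N^{0.4}$, the complements of $J$ and $J'$ are disjoint.

(c) At least $M_0$ neurons are the most strongly driven neuron for some direction.

For (a), two independent uniform $l$-sets overlap in more than $3l/4$ points with probability at most $\min(e^{-l/8},l^2/N)$. This follows from Hoeffding's inequality for sampling without replacement and from Markov's inequality. The sum of these bounds over $l$ tends to zero.

For (b), the complements are nested in $k$. The expected overlap of the largest ones is at most $N^{-0.2}$.

For (c), take $M_0$ pairwise nonparallel unit directions, and put $t^2=2(1-\delta)\log N$. In each direction the largest drive exceeds $t$ with probability tending to one. For two directions with inner product $\rho$, the expected number of neurons whose drive exceeds $t$ in both is at most $4Ne^{-t^2/(1+|\rho|)}$. This tends to zero for small $\delta$.

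We now condition on input weights that satisfy (a), (b) and (c). As the direction turns through a half circle, ties occur one at a time, almost surely. So $I_k$ and its complement change by single exchanges. For either sequence of sets, call an exchange *fresh* if the entering neuron has not belonged to an earlier set.

If (7) fails for $k$, then $W_{I,J}W_{I,J'}$ has the same sign for all $I\in\mathcal I_k$. We bound the probability of this event with two facts. Fix $\tau>0$ with $e\tau^2<1$.

- Let $\zeta$ be spherically symmetric and almost surely nonzero, and let $n,n'$ be vectors at angle $\alpha$. Then $\langle\zeta,n\rangle\langle\zeta,n'\rangle$ takes each sign with probability at least $(\sin\alpha)/\pi$.
- The projection of a uniform unit vector in $\mathbb R^a$ onto a fixed $b$-dimensional subspace has norm at most $\tau\sqrt{b/a}$ with probability at most $(e\tau^2)^{b/2}$ (Dasgupta & Gupta, 2003, Lemma 2.2).

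*The case $N-k\ge N^{0.4}$.* Every neuron is the least driven one for some direction. So the sets $I_k$ undergo $N-k$ fresh exchanges. Reveal the rows of $W$ in their order of appearance.

At a fresh exchange write $I=I^-\cup\{i\}$. Expansion along the new row $W_i$ gives

$$W_{I,J}W_{I,J'}=\langle W_i,n\rangle\langle W_i,n'\rangle .$$

The cofactor vectors $n$ and $n'$ are determined by rows already revealed, and they are supported on $J$ and $J'$. The line spanned by $n$ is uniform in $\mathbb R^J$. The angle $\alpha$ between $n$ and $n'$ satisfies $\sin\alpha\ge\|n_{J\setminus J'}\|/\|n\|$.

Call the exchange *good* if $\sin\alpha>\tau\sqrt{r/k}$. By the second fact and Markov's inequality, fewer than half of the fresh exchanges are good with probability at most $2(e\tau^2)^{l/8}$. Given the past, each good exchange produces a sign different from the initial one with probability at least $(\tau/\pi)\sqrt{r/k}$. By (a), $(N-k)\sqrt{r/k}\ge N^{0.1}/2$ for large $N$. So (7) fails with probability at most

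$$2(e\tau^2)^{l/8}+\exp\big(-\tau N^{0.1}/(4\pi)\big). \tag{8}$$

*The case $l=N-k<N^{0.4}$.* By (b), $|J\cap J'|=N-2l$. The orthogonal complement of the columns of $W$ indexed by $J\cap J'$ is a uniform subspace of dimension $2l$. Let the columns of the $N\times2l$ matrix $Z$ be a uniformly chosen orthonormal basis of it.

The orthogonal complements of the columns indexed by $J$ and by $J'$ are the ranges of $ZA$ and $ZA'$. Here $A$ and $A'$ are uniform orthonormal $2l\times l$ frames, independent of each other and of $Z$.

The maximal minors of a subspace and the complementary minors of its orthogonal complement agree up to a common factor and a sign that depends only on the index set. Therefore $W_{I,J}W_{I,J'}$ has constant sign if and only if

$$\det(Z_{I^c}A)\,\det(Z_{I^c}A')$$

has constant sign, where $Z_{I^c}$ consists of the rows of $Z$ outside $I$.

By (b) and (c), the complements $I^c$ undergo at least $f=\max(l,M_0/2)$ fresh exchanges. We use the first $f$ of them. Reveal $A$ and $A'$, and then the rows $z_j$ of $Z$ in their order of appearance.

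At a fresh exchange, the product above equals $\langle z_i,n\rangle\langle z_i,n'\rangle$. The vectors $n$ and $n'$ lie in the ranges of $A$ and $A'$, and they are orthogonal to the other $l-1$ rows of $Z_{I^c}$. Given $Z$, they span independent uniform lines in a space of dimension $l+1$. By the second fact, their angle satisfies $\sin\alpha\le\tau/2$ with probability at most $(e\tau^2)^{l/2}$.

Given the revealed data, $z_i=\Sigma^{1/2}\zeta$. Here $\zeta$ is spherically symmetric and $\Sigma=\mathrm{Id}-\sum_jz_jz_j^{\mathsf T}$, the sum running over the revealed rows. With probability $1-o(1/N)$, all entries of $Z$ are at most $N^{-0.45}$ in absolute value. At most $2N^{0.4}$ rows are revealed, so on this event $\frac12\mathrm{Id}\le\Sigma\le\mathrm{Id}$ throughout, for large $N$.

When these bounds on $\Sigma$ hold, applying $\Sigma^{1/2}$ reduces the sine of an angle by at most a factor $2$. An exchange with $\sin\alpha>\tau/2$ then produces each sign with probability at least $\tau/(4\pi)$. As in the first case, (7) fails with probability at most

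$$2(e\tau^2)^{l/2}+\exp\big(-\tau\max(l,M_0/2)/(8\pi)\big)+o(1/N). \tag{9}$$

Sum (8) and (9) over $k$. Let $N\to\infty$, then $M_0\to\infty$, and then $\tau\to0$. The sum tends to zero, and Proposition 6.1 completes the proof. ■

## References

Albertini, F., & Dai Pra, P. (1995). Forward accessibility for recurrent neural networks. *IEEE Trans. Automatic Control, 40*, 1962–1968.

Arnold, L., Crauel, H., & Wihstutz, V. (1983). Stabilization of linear systems by noise. *SIAM J. Control Optim., 21*, 451–461.

Baxendale, P. H. (1989). Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Related Fields, 81*, 521–554.

Bochi, J. (2002). Genericity of zero Lyapunov exponents. *Ergodic Theory Dynam. Systems, 22*, 1667–1696.

Bochi, J., & Viana, M. (2005). The Lyapunov exponents of generic volume-preserving and symplectic maps. *Ann. of Math., 161*, 1423–1485.

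Bonatti, C., Díaz, L. J., & Pujals, E. R. (2003). A $C^1$-generic dichotomy for diffeomorphisms: weak forms of hyperbolicity or infinitely many sinks or sources. *Ann. of Math., 158*, 355–418.

Buehner, M., & Young, P. (2006). A tighter bound for the echo state property. *IEEE Trans. Neural Networks, 17*, 820–824.

Clark, D. G. (2026). Lyapunov spectrum of random neural networks. arXiv:2610.12426.

Dasgupta, S., & Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms, 22*, 60–65.

Elton, J. H. (1990). A multiplicative ergodic theorem for Lipschitz maps. *Stochastic Process. Appl., 34*, 39–47.

Jaeger, H. (2001). The echo state approach to analysing and training recurrent neural networks. *GMD Report 148*.

Jakubczyk, B., & Sontag, E. D. (1990). Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. *SIAM J. Control Optim., 28*, 1–33.

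Manjunath, G., & Jaeger, H. (2013). Echo state property linked to an input: exploring a fundamental characteristic of recurrent neural networks. *Neural Computation, 25*, 671–696.

Massar, M., & Massar, S. (2013). Mean-field theory of echo state networks. *Phys. Rev. E, 87*, 042809.

Molgedey, L., Schuchhardt, J., & Schuster, H. G. (1992). Suppressing chaos in neural networks by noise. *Phys. Rev. Lett., 69*, 3717–3719.

Ott, E., Grebogi, C., & Yorke, J. A. (1990). Controlling chaos. *Phys. Rev. Lett., 64*, 1196–1199.

Rajan, K., Abbott, L. F., & Sompolinsky, H. (2010). Stimulus-dependent suppression of chaos in recurrent neural networks. *Phys. Rev. E, 82*, 011903.

San Martin, L. (1993). Invariant control sets on flag manifolds. *Math. Control Signals Systems, 6*, 41–61.

Sontag, E. D., & Sussmann, H. J. (1997). Complete controllability of continuous-time recurrent neural networks. *Systems Control Lett., 30*, 177–183.

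Tamekue, C., Chen, R., & Ching, S. (2024). On the control of recurrent neural networks using constant inputs. arXiv:2410.17199.

Wainrib, G., & Galtier, M. N. (2016). A local echo state property through the largest Lyapunov exponent. *Neural Networks, 76*, 39–45.

Yildiz, I. B., Jaeger, H., & Kiebel, S. J. (2012). Re-visiting the echo state property. *Neural Networks, 35*, 1–9.
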